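# The approximation threshold of the max-out min-in problem lies between 0.78 and 0.789

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C27, 90C22, 68Q17, 68W25

**Keywords:** Combinatorial optimization; Weighted graphs; Hardness of approximation; Semidefinite programming; Unique games

## Abstract

The max-out min-in problem (MOMIP) asks for a vertex set that maximizes the weight of the edges leaving it minus the weight of the edges inside it. Cerdeira, Martins and Raydan proved that it is NP-hard. In this paper we (i) prove that approximating MOMIP with ratio 0.789 is NP-hard, even on simple unweighted graphs; (ii) give a randomized polynomial-time algorithm with ratio $0.78-\varepsilon$ for arbitrary non-negative weights; and (iii) determine exactly, for every $c\in[0.93,1)$, the limit of what can be guaranteed when the optimum is at least a fraction $c$ of the total weight. The hardness statements in (i) and (iii) rely on the Unique Games Theorem, that is, Khot's conjecture as proved in a 2026 preprint of OpenAI. The algorithms do not depend on it.

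## 1. Introduction

Choosing representative variables and isolating a cluster of observations both call for a set that is strongly linked to its complement and weakly linked within itself. Cerdeira et al. (2023) modeled these tasks as the *max-out min-in problem* (MOMIP) and proved, by a reduction from Max 2-SAT, that it is NP-hard. An objective of the same form, with an adjustable penalty, was used for text summarization by Lin and Bilmes (2010). NP-hardness leaves open how close to the optimum an efficient algorithm can get, and we are not aware of published work that settles this for MOMIP.

Much more is known about related problems. For the maximum cut, the ratio $0.8785\ldots$ of Goemans and Williamson (1995) was shown to be optimal by Khot et al. (2007) under the Unique Games Conjecture of Khot (2002), and recently without it (OpenAI, 2026b). The conjecture also determines the threshold of Max 2-SAT (Austrin, 2007; Brakensiek et al., 2024). Ghoshal et al. (2026) study graphs with a large independent set, which resemble our hard instances, but they score the output by its cut alone.

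Under the conjecture, the theorem of Raghavendra (2008) identifies the threshold of a constraint satisfaction problem such as MOMIP with the integrality gap of a semidefinite program. It does not give the value of that gap. The conjecture itself is proved in OpenAI (2026a).

In this paper we find the first two decimals of the threshold of MOMIP. Ratio 0.789 is NP-hard (Proposition 1), and every ratio below 0.78 is attained by a randomized algorithm (Proposition 3).

For instances with a large optimum our bounds coincide. Suppose that the optimum is at least a fraction $c\in[0.93,1)$ of the total weight. For an explicit function $s$, a fraction $s(c)-\varepsilon$ can be obtained in expectation (Proposition 4), while obtaining $s(c)+\varepsilon$ is NP-hard (Proposition 2). A reader who prefers not to rely on OpenAI (2026a) should read Propositions 1 and 2 as conditional on Khot's conjecture.

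Section 2 states the problem and its relaxation. Section 3 contains the hardness results, and Section 4 analyzes two rounding procedures. Section 5 lists what remains open.

## 2. Problem formulation

Let $G=(V,E,w)$ be a graph without loops, with non-negative edge weights of total $W$. If $x$ is the indicator vector of $S\subseteq V$, the objective of MOMIP is

$$\phi(S)=\sum_{uv\in E}w_{uv}\,(x_u+x_v-3x_ux_v).$$

We denote its maximum by OPT. Selecting each vertex independently with probability $1/3$ shows that $\mathrm{OPT}\ge W/3$.

Some hardness is inherited from the maximum cut. Join a new vertex to each $u\in V$ by an edge whose weight is half the weighted degree of $u$. The optimum of MOMIP becomes the larger of $W$ and $3/2$ times the maximum cut of $G$. This transfers the bound $0.8785\ldots$, which Section 3 improves.

### A semidefinite relaxation

Take a unit vector $\mathbf a_0$ and vectors $\mathbf a_u$, $u\in V$, and write $p_u=\mathbf a_0\cdot\mathbf a_u$ and $q_{uv}=\mathbf a_u\cdot\mathbf a_v$. With the triangle inequalities of Feige and Goemans (1995), the relaxation is

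$$\begin{aligned}\text{maximize }\ &\sum_{uv\in E}w_{uv}(p_u+p_v-3q_{uv})\\ \text{subject to }\ &\|\mathbf a_u\|^2=p_u,\qquad \max\{0,p_u+p_v-1\}\le q_{uv}\le\min\{p_u,p_v\}.\end{aligned}\tag{1}$$

The choice $\mathbf a_u=x_u\mathbf a_0$ shows that its value is at least OPT.

Given a feasible solution, put $\beta_u=1-2p_u$ and $\sigma_u=\sqrt{p_u(1-p_u)}$. Then $\mathbf a_u=p_u\mathbf a_0+\sigma_u\mathbf y_u$ for a unit vector $\mathbf y_u\perp\mathbf a_0$. If $\sigma_u=0$, we take $\mathbf y_u$ orthogonal to all other vectors.

When discussing a single edge, we index its ends by 1 and 2 and write $\rho=\mathbf y_1\cdot\mathbf y_2$, so that $q=p_1p_2+\rho\sigma_1\sigma_2$. If $\sigma_1\sigma_2>0$, let $h_i=\operatorname{artanh}\beta_i$, so that $e^{2h_i}=(1-p_i)/p_i$. The inequalities in (1) become

$$-e^{-|h_1+h_2|}\le\rho\le e^{-|h_1-h_2|}.\tag{2}$$

### Gaussian probabilities

Let $\Phi$ be the standard normal distribution function. For standard normal variables $X,Y$ with correlation $\rho$, let $\Gamma_\rho(\tau_1,\tau_2)=\Pr(X\ge\tau_1,Y\ge\tau_2)$ and $\Gamma_\rho(\tau)=\Gamma_\rho(\tau,\tau)$. With $\bar\tau=(\tau_1+\tau_2)/2$ and $\delta=(\tau_1-\tau_2)/2$, the formula of Plackett (1954) reads

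$$\frac{\partial\Gamma_\rho(\tau_1,\tau_2)}{\partial\rho}=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{\bar\tau^2}{1+\rho}-\frac{\delta^2}{1-\rho}\Big).\tag{3}$$

Conditioning on one variable gives

$$\frac{d\Gamma_\rho(\tau)}{d\tau}=-2\Phi'(\tau)\,\Phi\Big(-\tau\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).\tag{4}$$

Let $z=\Phi^{-1}(2/3)=0.4307\ldots$, and for $0<c<1$ define

$$s(c)=3\,\Gamma_r(z),\qquad r=\frac{c}{2-c}.$$

For example, $s(0.93)=0.775\ldots$ and $s(0.99)=0.913\ldots$.

**Lemma 1.** *With $r=c/(2-c)$, the maximum of $2\Phi(-\tau)-3\Gamma_{-r}(\tau)$ equals $s(c)$ and is attained at $\tau=z\sqrt{1-c}$.*

**Proof.** We have $(1-r)/(1+r)=1-c$. By (4), the derivative in $\tau$ has the sign of $3\Phi(-\tau/\sqrt{1-c})-1$, which identifies the maximizer. By (3), the maximum and $3\Gamma_r(z)$ have the same derivative in $r$, namely $3e^{-z^2/(1+r)}/(2\pi\sqrt{1-r^2})$. Both equal $1/3$ at $r=0$. □

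## 3. Computational complexity

A *unique game* consists of a bipartite graph with sides $A$ and $B$, a set of labels $[M]$, and a permutation $\pi_{ab}$ of $[M]$ for each edge $ab$. A labeling $\lambda$ satisfies $ab$ if $\pi_{ab}(\lambda(b))=\lambda(a)$. The value of the game is the largest fraction of edges satisfied by one labeling.

Fix rational numbers $p\in(0,1/2)$ and $\gamma\in[0,1]$, and put $r=p/(1-p)$. Give $\{0,1\}^M$ the product measure in which each bit is 1 with probability $p$. Let $\hat f(I)$ be the coefficients of a function $f$ in the orthonormal basis $\prod_{j\in I}\big((x_j-p)/\sqrt{p(1-p)}\big)$, and let $\mathrm{Inf}_j^{\le d}(f)=\sum_{I\ni j,\,|I|\le d}\hat f(I)^2$.

We use three known results.

* **Unique Games Theorem** (OpenAI, 2026a). For every $\eta\in(0,1/2)$ there is $M$ such that it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.
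* **Invariance principle** (Mossel et al., 2010). For all $\kappa,\varepsilon\in(0,1)$ there are $d$ and $\delta>0$, independent of $M$, with the following property. If $f:\{0,1\}^M\to[0,1]$ has $\mathrm{Inf}_j^{\le d}(f)\le\delta$ for all $j$, then the polynomial $\sum_I(1-\kappa)^{|I|}\hat f(I)\prod_{j\in I}g_j$ in independent standard normal variables is within $L^2$ distance $\varepsilon$ of its truncation to $[0,1]$.
* **Borell's inequality** (Borell, 1985). Let $X,Y$ be standard normal vectors with coordinatewise correlation $-r$. If $C_1,C_2$ have Gaussian measures $\Phi(-\tau_1),\Phi(-\tau_2)$, then $\Pr(X\in C_1,Y\in C_2)\ge\Gamma_{-r}(\tau_1,\tau_2)$.

### The reduction

The construction follows the scheme of Khot et al. (2007). Its first family of edges joins strings with disjoint supports, as in Khot and Regev (2008). Its second family joins equal strings, a device used for the maximum cut by Khot and O'Donnell (2009) and O'Donnell and Wu (2008). In MOMIP these edges have a negative payoff, which widens the gap.

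Given a unique game and an integer $N\ge2$, take the vertex set $B\times\{0,1\}^M\times[N]$ and consider the following experiment.

1. Choose $a\in A$ with probability proportional to its degree, and two independent uniform neighbors $b,b'$ of $a$.
2. Choose $i,i'\in[N]$ independently and uniformly.
3. Choose $x,y\in\{0,1\}^M$ with independent pairs $(x_j,y_j)$, equal to $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $p$, $p$, $1-2p$.

Each outcome with $i\ne i'$ contributes two edges at the vertex $(b,x\circ\pi_{ab},i)$. One goes to $(b',y\circ\pi_{ab'},i')$ and has the probability of the outcome as its weight. The other goes to $(b',x\circ\pi_{ab'},i')$ and has $\gamma$ times that weight. Parallel edges are merged. The graph has no loops, and its total weight is $(1+\gamma)(1-1/N)$.

For a function $f$ on the cube or on Gaussian space, let $f^{=k}$ be its component of degree $k$ in the above basis or in the Hermite basis. Define

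$$\Psi(f)=2(1+\gamma)\,\mathbb Ef-3\sum_{k\ge0}(-r)^k\|f^{=k}\|^2-3\gamma\,\mathbb Ef^2.$$

On the cube the sum equals $\mathbb Ef(x)f(y)$, because $x_j$ and $y_j$ have correlation $-r$. On Gaussian space it equals $\mathbb Ef(X)f(Y)$, with $X,Y$ as in Borell's inequality. Let $\Psi^*$ be the supremum of $\Psi(F)$ over non-decreasing functions $F:\mathbb R\to[0,1]$.

**Lemma 2.** *For every $\varepsilon>0$ it is NP-hard to distinguish, among simple unweighted graphs,*

$$(1+\gamma)\frac{\mathrm{OPT}}{W}\ge(2-\gamma)p-\varepsilon\qquad\text{from}\qquad(1+\gamma)\frac{\mathrm{OPT}}{W}\le\Psi^*+\varepsilon.$$

**Proof.** It suffices to obtain errors $O(\varepsilon)$. Take $N\ge1/\varepsilon$.

*Functions with small influences.* We claim that there are $d,\delta$ such that $\Psi(f)\le\Psi^*+O(\varepsilon)$ whenever $f:\{0,1\}^M\to[0,1]$ has all $\mathrm{Inf}_j^{\le d}(f)\le\delta$.

Multiplying each $f^{=k}$ by $(1-\kappa)^k$ does not increase $\mathbb Ef^2$. It therefore lowers $\Psi$ by at most $3\sup_k r^k(1-(1-\kappa)^{2k})$, which is below $\varepsilon$ for small $\kappa$. Substituting normal variables leaves $\Psi$ unchanged. Since $\Psi$ is Lipschitz on the unit ball of $L^2$, the invariance principle gives $F:\mathbb R^M\to[0,1]$ with $\Psi(f)\le\Psi(F)+O(\varepsilon)$.

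Let $F^*:\mathbb R\to[0,1]$ be non-decreasing and have the same distribution as $F$. Applying Borell's inequality to every pair of upper level sets of $F$ and integrating gives $\Psi(F)\le\Psi(F^*)$. This proves the claim.

*Games of value at least $1-\eta$.* Take an optimal labeling $\lambda$ and let $S=\{(b,x,i):x_{\lambda(b)}=1\}$. With probability at least $1-2\eta$ both $ab$ and $ab'$ are satisfied. The two edges then have expected payoffs $2p$ and $-p$. Hence $\phi(S)\ge(2-\gamma)p-O(\eta+\varepsilon)$.

*Games of value at most $\eta$.* Given any $S$, let $f_b(x)$ be the fraction of indices $i$ with $(b,x,i)\in S$. Let $f_a(x)$ be the average of $f_b(x\circ\pi_{ab})$ over the neighbors $b$ of $a$. Then $\phi(S)\le\mathbb E_a\Psi(f_a)+2/N$.

Call $a$ exceptional if $\mathrm{Inf}_j^{\le d}(f_a)>\delta$ for some $j$, and give it such a label $j$. By convexity, at least a fraction $\delta/2$ of its neighbors $b$ satisfy $\mathrm{Inf}^{\le d}_{\pi_{ab}^{-1}(j)}(f_b)\ge\delta/2$. Each $f_b$ has at most $2d/\delta$ coordinates of such influence. Label $b$ with one of them at random, if there are any.

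The expected fraction of satisfied edges is at least $\delta^2/(4d)$ times the probability that $a$ is exceptional. For $\eta\le\varepsilon\delta^2/(4d)$ that probability is therefore at most $\varepsilon$. Since $\Psi(f_a)\le2$, we get $\phi(S)\le\Psi^*+O(\varepsilon)$.

*Removing the weights.* We use a blow-up in the spirit of Crescenzi et al. (2001). Let $n$ be the number of vertices, and note that all weights are at most 1. Choose a prime $m\ge n^2/\varepsilon$ with $m=O(n^2/\varepsilon)$. Replace each vertex $u$ by $\{u\}\times\mathbb F_m^4$, and join $(u,x)$ to $(v,y)$ when $x\cdot y\in\{0,\dots,\lfloor mw_{uv}\rfloor-1\}$.

For $k\ne0$ the matrix $(e^{2\pi\mathrm i k\,x\cdot y/m})_{x,y}$ has orthogonal rows and operator norm $m^2$. So, for $C,C'\subseteq\mathbb F_m^4$, each value of $x\cdot y$ occurs $|C||C'|/m\pm m^6$ times on $C\times C'$. The number of edges between $\{u\}\times C$ and $\{v\}\times C'$ is thus $w_{uv}|C||C'|\pm2m^7$.

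If a set has density $t_u$ in the block of $u$, its value divided by $m^8$ is $\sum w_{uv}(t_u+t_v-3t_ut_v)\pm O(\varepsilon)$. This multilinear expression is maximized at a 0/1 point. After division by $m^8$, both OPT and $W$ are therefore preserved up to $O(\varepsilon)$. □

### The gap

**Lemma 3.** *If $p=2/5$ and $\gamma=0.07$, then $\Psi^*<0.609$.*

**Proof.** Here $r=2/3$. Let $F$ be non-decreasing and $\chi=1-2F$. Then $\chi=\mathbb E\chi_T$ almost everywhere, where $\chi_\tau(x)=\operatorname{sgn}(\tau-x)$ and $T$ is a random element of $[-\infty,\infty]$. We also describe a threshold $\tau$ by the mean $\mu=2\Phi(\tau)-1$ of $\chi_\tau$. In terms of the orthonormal Hermite polynomials $H_k$,

$$4\Psi(F)=1.07+2.14\,\mathbb E\mu_T+3\sum_{k\text{ odd}}r^k\hat\chi(k)^2-3\sum_{k\text{ even}}r^k\hat\chi(k)^2-0.21\|\chi\|^2.\tag{5}$$

We bound each quadratic term by the expectation of a function of $T$.

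By convexity, the odd sum is at most $\mathbb E\,\Omega(T)$, where $\Omega(\tau)=2\Gamma_r(|\tau|)-2\Gamma_{-r}(|\tau|)$ is the odd sum of $\chi_\tau$. By (3) and (4),

$$\Omega(\tau)=\frac2\pi\arcsin\frac23-4\int_0^\tau\Phi'(y)\big[\Phi(\sqrt5\,y)-\Phi(y/\sqrt5)\big]\,dy.$$

For the even sum, use $\hat\chi(k)^2\ge2mH_k(0)\hat\chi(k)-m^2H_k(0)^2$ with $m=0.23\sqrt5/3$. We have $H_k(0)=0$ for odd $k$, and Mehler's formula gives

$$\sum_kr^kH_k(0)\hat\chi_\tau(k)=2\Phi(3\tau/\sqrt5)-1,\qquad\sum_kr^kH_k(0)^2=3/\sqrt5.$$

The three middle terms of (5) therefore add up to at most $\mathbb ED(\mu_T)$, where

$$D(\mu)=2.14\mu+3\Omega(\tau)-0.46\sqrt5\,\big(2\Phi(3\tau/\sqrt5)-1\big)+0.0529\sqrt5.$$

Differentiating with respect to $\mu$,

$$\begin{aligned}D'&=2.14-6\big[\Phi(\sqrt5\tau)-\Phi(\tau/\sqrt5)\big]-1.38e^{-0.4\tau^2},\\ D''&=-3\sqrt5\,e^{-2\tau^2}+\tfrac3{\sqrt5}e^{0.4\tau^2}+1.104\sqrt{\pi/2}\;\tau e^{0.1\tau^2}.\end{aligned}$$

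Thus $D'\ge0.76$ for $\mu\le0$. Each term of $D''$ increases for $\tau\ge0$, so $D'$ is convex on $[0,1)$.

At $\tau=0.188,\ 0.19,\ 0.33,\ 0.34$ the values of $D'$ are approximately $0.003,\ -0.004,\ -0.45,\ -0.47$. Hence $D'$ has a zero $\mu_0\in(0.149,0.151)$, and $D'(\mu_0+0.11)<-0.42$. At $\tau=0.19$ we have $\Omega\approx0.44456$ and $D\approx1.5675$, so $D(\mu_0)<1.568$. Also $D(1)<1.23$.

For the last term of (5), let $U$ be uniform on $[\mu_0-0.11,\mu_0+0.11]$. Let $\chi^0$ be the average of the threshold functions with mean $U$, and let $C(\mu)=\mathbb E|\mu-U|$. Threshold functions with means $\mu,\mu'$ have inner product $1-|\mu-\mu'|$. Therefore

$$\|\chi\|^2\ge2\langle\chi,\chi^0\rangle-\|\chi^0\|^2=1+\tfrac{0.22}3-2\,\mathbb EC(\mu_T).$$

Substituting in (5) gives $4\Psi(F)\le0.8446+\max K$, where $K=D+0.42\,C$.

The derivative $C'$ is $(\mu-\mu_0)/0.11$ truncated to $[-1,1]$. By convexity, $D'$ lies above $-0.42(\mu-\mu_0)/0.11$ on $[0,\mu_0]$ and below it on $[\mu_0,\mu_0+0.11]$. So $K$ increases on $[-1,\mu_0]$ and decreases on $[\mu_0,\mu_0+0.11]$. On the remaining interval $K'$ is convex and starts negative, so $K$ has no interior maximum there. Consequently

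$$\max K=\max\{K(\mu_0),K(1)\}\le\max\{1.568+0.0231,\ 1.23+0.42\cdot0.851\}=1.5911.$$

It follows that $4\Psi^*\le2.4357<4\cdot0.609$. □

**Proposition 1.** *Approximating MOMIP with ratio $0.789$ is NP-hard, even on simple unweighted graphs.*

**Proof.** For $p=2/5$ and $\gamma=0.07$ we have $(2-\gamma)p=0.772$, and $0.609/0.772<0.789$. Apply Lemmas 2 and 3 with a small $\varepsilon$. □

**Proposition 2.** *For all $c\in(0,1)$ and all sufficiently small $\varepsilon>0$ with $s(c)+\varepsilon<c$, it is NP-hard to distinguish $\mathrm{OPT}\ge cW$ from $\mathrm{OPT}\le(s(c)+\varepsilon)W$, even on simple unweighted graphs.*

**Proof.** Take $\gamma=0$, and let $F$ be non-decreasing with mean $\Phi(-\tau)$. The function $\mathbb E[F(Y)\mid X=x]$ is non-increasing in $x$. Replacing $F(X)$ by $\mathbf 1[X\ge\tau]$ therefore cannot increase $\mathbb EF(X)F(Y)$. The same replacement can then be made for $F(Y)$, so $\mathbb EF(X)F(Y)\ge\Gamma_{-r}(\tau)$.

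Lemma 1 now gives $\Psi^*\le s(2p)$. Apply Lemma 2 with $2p$ slightly above $c$, and use the continuity of $s$. □

## 4. Performance of two rounding procedures

Both procedures start from an optimal solution of (1) and a standard normal vector $\mathbf g$. We describe them in real arithmetic. As usual, finite precision costs an additive $\varepsilon W\le3\varepsilon\,\mathrm{OPT}$.

### Arbitrary instances

We combine threshold rounding (Lewin et al., 2002), with selection probabilities affine in $p_u$ as in Austrin (2007), and independent noise as in Zwick (1999). The amount of noise depends on the vertex and is chosen to pay for the edges with negative payoff.

For $\beta=1-2p\in[-1,1]$ define

$$t=0.075+0.835p,\qquad\tau=\Phi^{-1}(1-t),\qquad\theta=0.216\exp(-0.27\beta+0.525\tau^2).$$

With further independent standard normal variables $g_u$, the procedure returns

$$S=\Big\{u:\ \sqrt{\cos\theta_u}\;\mathbf g\cdot\mathbf y_u+\sqrt{1-\cos\theta_u}\;g_u\ge\tau_u\Big\}.$$

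The analysis rests on the following estimates in one variable.

**Lemma 4.** *We have $-1.341<\tau<1.44$, $\tau^2<2.0723$ and $0.21<\theta<0.728$. For $|\beta|<1$, the function $Q=-\frac12\ln(1-\beta^2)$ satisfies*

$$Q\ge\tfrac5{12}\tau^2-0.0019,\tag{6}$$

$$Q\ge\tfrac5{12}\tau^2-0.6\ln\cos\theta-0.0161.\tag{7}$$

**Proof.** Put $\mu=2\Phi(\tau)-1=0.015+0.835\beta\in[-0.82,0.85]$, which gives the bounds on $\tau$. The Taylor series of the inverse error function has non-negative coefficients, hence so has $\tau^2=\frac\pi2\mu^2+\frac{\pi^2}{12}\mu^4+\cdots$.

It follows that $\ln\theta$ is convex in $\beta$, and the values at $\beta=\pm1$ give $\theta<0.728$. Using $\tau^2\ge\pi\mu^2/2$ and minimizing a quadratic gives $\theta\ge0.216e^{-0.027}>0.21$.

Evaluating the remainder of the series at $\mu=0.85$ gives $\tau^2\le\frac\pi2\mu^2+\frac{\pi^2}{12}\mu^4+1.35\mu^6$. By convexity, $\mu^k\le0.95(0.835\beta/0.95)^k+0.05\cdot0.3^k$ for $k=4,6$. Together these give

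$$Q-\tfrac5{12}\tau^2\ge P(\beta):=Q-(0.00032+0.0164\beta+0.4564\beta^2+0.195\beta^4+0.247\beta^6).$$

Since $Q=\sum_{k\ge1}\beta^{2k}/(2k)$, the quadratic part of $P$ is $0.0436\beta^2-0.0164\beta-0.00032\ge-0.0019$. The remaining part vanishes at 0 and increases with $|\beta|$, because $0.22-0.482\beta^2+\beta^4>0$. This proves (6). It also shows that $P$ decreases on $(-1,0]$ and increases on $[0.4,1)$.

The function $\omega=-0.6\ln\cos\theta$ is convex in $\beta$, so on any interval it is largest at an endpoint. On each interval between consecutive points of Table 1, bound $P$ from below by monotonicity, or by $-0.0019$ on $[0,0.4]$. In every case $P-\omega\ge-0.0161$, which proves (7). □

**Table 1.** Lower bounds for $P$ and upper bounds for $\omega$.

| $\beta$ | $P\ge$ | $\omega\le$ | $\beta$ | $P\ge$ | $\omega\le$ |
|---|---|---|---|---|---|
| −1 | – | 0.1750 | −0.15 | 0.0031 | 0.0157 |
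| −0.9 | 0.2159 | 0.0890 | 0 | −0.0004 | 0.0142 |
| −0.78 | 0.0757 | 0.0523 | 0.4 | 0.0012 | 0.0142 |
| −0.65 | 0.0385 | 0.0350 | 0.6 | 0.0118 | 0.0172 |
| −0.5 | 0.0215 | 0.0250 | 0.8 | 0.0606 | 0.0265 |
| −0.3 | 0.0089 | 0.0183 | 1 | – | 0.0750 |

For $0<x<1$, denote the averages over $[0,x]$ of $1/(1-y)$, $1/(1+y)$ and $-\frac12\ln(1-y^2)$ by

$$L_+(x)=\frac{-\ln(1-x)}x,\qquad L_-(x)=\frac{\ln(1+x)}x,\qquad J(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k+1)}.$$

**Lemma 5.** *For all $y>0$, $L_+(e^{-y})\le1+0.28/y$.*

**Proof.** We must show that $\Delta(y)=0.28e^{-y}/y+e^{-y}+\ln(1-e^{-y})$ is non-negative. Its derivative has the sign of $1-0.28(1+y)(e^y-1)/y^2$. This expression is concave, as its series shows. It tends to $-\infty$ at $0$ and at $\infty$, and it turns positive at a point $y_1\in(0.65,0.66)$.

So $\Delta$ decreases up to $y_1$, then increases, and finally decreases to 0. It remains to note that

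$$\Delta(y_1)\ge0.28e^{-0.66}/0.66+e^{-0.65}+\ln(1-e^{-0.65})>0.003.\qquad\square$$

**Proposition 3.** *The procedure satisfies $\mathbb E\phi(S)\ge0.78\,\mathrm{OPT}$. Hence, for every $\varepsilon>0$, MOMIP has a randomized polynomial-time algorithm with ratio $0.78-\varepsilon$.*

**Proof.** Put $\alpha=0.78$. We show that each edge has expected payoff at least $\alpha(p_1+p_2-3q)$.

Let $\zeta=\sqrt{\cos\theta_1\cos\theta_2}$, so that $0.746<\zeta<e^{-0.022}$ by Lemma 4. The indicators of the two ends have means $t_1,t_2$ and covariance $\mathrm{Cov}=\Gamma_{\zeta\rho}(\tau_1,\tau_2)-t_1t_2$. The required inequality is

$$3\,\mathrm{Cov}\le3\alpha\rho\,\sigma_1\sigma_2+\Xi(p_1,p_2),\tag{8}$$

where $\Xi=t_1+t_2-3t_1t_2-\alpha(p_1+p_2-3p_1p_2)$.

The function $\Xi$ is affine in each variable, with $\Xi(0,0)=0.133125$, $\Xi(1,1)=0.1157$ and $\Xi(0,1)=\Xi(1,0)=0.00025$. If $\sigma_1\sigma_2=0$, then $\rho=\mathrm{Cov}=0$ and (8) holds. Otherwise put $\xi=h_1+h_2$. Then

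$$\frac{\Xi}{\sigma_1\sigma_2}=A(\xi)+0.0005\cosh(h_1-h_2),\qquad A(\xi)=0.133125e^{\xi}+0.1157e^{-\xi}.$$

*Case 1: $\rho\ge0$.* For a single vertex let $\nu=\Gamma_{\cos\theta}(\tau)-t^2$. By (3), Jensen's inequality and $\tan(\theta/2)/\theta\le0.525$,

$$t-t^2-\nu=\frac1{2\pi}\int_0^\theta e^{-\tau^2/(1+\cos y)}dy\ge\frac{0.216\,e^{-0.27\beta}}{2\pi}\ge\frac{0.1025-0.0275\beta}3=\frac{t-\alpha p}3.$$

This says that $3\nu\le3\alpha\sigma^2+\Xi(p,p)$, that is, $3\nu/\sigma^2\le3\alpha+A(2h)+0.0005$.

The Hermite expansion and the Cauchy–Schwarz inequality give $\mathrm{Cov}\le\rho\sqrt{\nu_1\nu_2}$. Bounding a geometric mean by an arithmetic mean,

$$\frac{3\,\mathrm{Cov}}{\sigma_1\sigma_2}\le\rho\,\big(3\alpha+A(\xi)\cosh(h_1-h_2)+0.0005\big).$$

By (2), $\rho\cosh(h_1-h_2)\le1$, and (8) follows.

*Case 2: $\rho=-r<0$.* Put $x=\zeta r$ and $v=|\xi|$. By (2), $r\le e^{-v}$, so $x\le e^{-(v+0.022)}$. Since $\sigma_i=e^{-Q_i}/2$, formula (3) and Jensen's inequality on $[0,x]$ give

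$$\frac{-\mathrm{Cov}}{\sigma_1\sigma_2}\ge\frac{2r}\pi e^Z\ge\frac{2r}\pi(1+Z),$$

where

$$Z=Q_1+Q_2+\ln\zeta+J(x)-\bar\tau^2L_+(x)-\delta^2L_-(x).$$

So (8) follows from

$$Z+\frac{\pi A(\xi)}{6r}\ge\frac{\pi\alpha}2-1=0.22522\ldots\tag{9}$$

Let $\xi_0=\frac12\ln(0.133125/0.1157)\in(0.07,0.0702)$. Then

$$\frac\pi6A(\xi)\ge0.1299\cosh(\xi+\xi_0)\ge0.1299+0.0649(\xi+\xi_0)^2.$$

Apply (7) to both ends, and use $\tau_1^2+\tau_2^2=2(\bar\tau^2+\delta^2)$. The left side of (9) is then at least $B-R-0.0322$, where

$$\begin{aligned}B&=J(x)-\delta^2\big(L_-(x)-\tfrac56\big)+0.1299\,\zeta/x-0.2\ln\zeta,\\ R&=\bar\tau^2\big(L_+(x)-\tfrac56\big)-0.0649\,e^{v}(\xi+\xi_0)^2.\end{aligned}$$

We show that $B\ge0.2814$ and $R\le0.0236$. This gives the lower bound $0.2256$ and proves (9).

*The bound on $B$.* The function $L_-$ is convex and decreasing, with $L_-(0^+)=1$ and $L_-(0.43)<5/6$. For $x\ge0.43$, the inequality $y\ge1+\ln y$ at $y=0.6495\zeta/x$ gives

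$$B\ge J(x)-0.2\ln x+0.1136.$$

The function $J(x)-0.2\ln x$ is convex. It is minimized where $\operatorname{artanh}x=1.2x$, at $x\approx0.6586$, and its minimum is $0.1678\ldots$. Hence $B\ge0.2814$.

For $x<0.43$, the expression $0.1299\zeta/x-0.2\ln\zeta$ increases in $\zeta\ge0.746$, so we may replace $\zeta$ by $0.746$. Moreover $\delta^2<2$, $L_-(x)-\frac56\le\frac16(1-x/0.43)$ and $J(x)\ge x^2/6\ge0.1x-0.015$. Thus

$$B\ge\frac{0.0969}x+0.875x-\frac13+0.0586-0.015>0.29.$$

*The bound on $R$.* If $|\bar\tau|\le0.0875$, then

$$R\le0.0875^2\big(L_+(e^{-0.022})-\tfrac56\big)<0.0875^2\cdot3.08<0.0236.$$

For larger $|\bar\tau|$ we compare $\bar\tau$ with $\xi$. Write $T(h)$ for $\tau$ as a function of $h=\operatorname{artanh}\beta$. By (6),

$$0<T'(h)=0.835\sqrt{\pi/2}\;e^{-2Q+T^2/2}\le1.051\,e^{-T^2/3}.$$

For $h\ge0$, the interval $[-T(-h),T(h)]$ has Gaussian measure $0.015$ and lies in $[-T(h),T(h)]$. Therefore

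$$0.0375\le T(h)+T(-h)\le0.0376\,e^{T(h)^2/2}\le0.106.$$

Assume $h_1\ge h_2$ and write

$$2\bar\tau=[T(h_1)-T(-h_2)]+[T(h_2)+T(-h_2)].\tag{10}$$

Suppose that $\bar\tau<-0.0875$. Then (10) gives $\xi<0$ and $2|\bar\tau|\le1.051v-0.0375$. Hence $v>0.2$ and $|\bar\tau|\le0.5255(v-0.0356)$. In this range $(v-0.0356)^2/(v+0.022)\le v-0.078$, so Lemma 5 gives

$$R\le R_-(v):=0.04603(v-0.0356)^2+0.07733(v-0.078)-0.0649e^v(v-0.0702)^2.$$

Suppose that $\bar\tau>0.0875$. Then (10) gives $\xi>0$. If $h_2\ge0$, then $2\bar\tau\le2T(0)+1.051v\le0.038+1.051v$. If $h_2<0$, put $m=T(-h_2)>0$. By (10),

$$2\bar\tau\le1.051\,v\,e^{-m^2/3}+0.0376\,e^{m^2/2},$$

and the right side is convex in $m^2\in[0,2.0723]$. In both situations,

$$2\bar\tau\le\max\{1.051v+0.038,\ 0.527v+0.106\}.$$

This forces $v>0.13$, where the first expression is the larger. So $\bar\tau\le0.5255(v+0.0362)$. In this range $(v+0.0362)^2/(v+0.022)\le v+0.052$, and Lemma 5 gives

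$$R\le R_+(v):=0.04603(v+0.0362)^2+0.07733(v+0.052)-0.0649e^v(v+0.07)^2.$$

On their ranges, $R_-$ and $R_+$ have second derivative at most $0.0921-0.1298<0$. Their first derivatives vanish in $[0.52,0.53]$ and $[0.41,0.42]$, respectively, and are below $0.003$ in absolute value on those intervals. Since $R_-(0.52)\approx0.0229$ and $R_+(0.42)\approx0.0224$, both functions stay below $0.0236$.

This proves (8) for every edge. Summing over the edges gives $\mathbb E\phi(S)\ge0.78\,\mathrm{OPT}$. □

### Instances with a large optimum

Fix $c\in[0.93,1)$, and put $b=1-c$ and $\tau=z\sqrt b$. The second procedure rotates the vectors before rounding, an idea of Feige and Goemans (1995). Our rotation is the Möbius map

$$\mathbf z_u=\frac{2\sqrt{1-b^2}\,\sigma_u\mathbf y_u+(\beta_u-b)\,\mathbf a_0}{1-b\beta_u}.$$

Since $4\sigma_u^2=1-\beta_u^2$, these are unit vectors. The procedure returns $S=\{u:\mathbf g\cdot\mathbf z_u\ge\tau\}$.

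**Proposition 4.** *Let $c\in[0.93,1)$. If $\mathrm{OPT}\ge cW$, this procedure satisfies $\mathbb E\phi(S)\ge s(c)W$.*

**Proof.** For an edge, let $\ell=1-(p_1+p_2-3q)\ge0$ be its loss in the relaxation. Define $k\in[0,\infty]$ by $\mathbf z_1\cdot\mathbf z_2=(k-1)/(k+1)$. The expected payoff of the edge is $1-\Lambda(k)$, where

$$\Lambda(k)=1-2\Phi(-\tau)+3\Gamma_{(k-1)/(k+1)}(\tau).$$

By Lemma 1, $1-\Lambda(b)=s(c)$. With $a=z^2/2<0.093$, formula (3) gives

$$\Lambda'(k)=\frac{3\,e^{-ab(1+k)/k}}{2\pi\sqrt k\,(1+k)},\qquad\frac{\Lambda'(k)}{\Lambda'(b)}=\sqrt{\frac bk}\;e^{a(1-b/k)}\,\frac{1+b}{1+k}.\tag{11}$$

In particular $\Lambda'(b)>1.5$ for $b\le0.07$. The weighted mean of $\ell$ over the edges is at most $b$, so it suffices to prove

$$\Lambda(k)\le\Lambda(b)+\Lambda'(b)(\ell-b).\tag{12}$$

We first bound $k$. Expanding the inner product gives

$$\frac1{1+k}=\frac{(1-b^2)(p_1+p_2-2q)}{(1-b\beta_1)(1-b\beta_2)}\ge\frac{(1-b^2)(1-\ell+q)}{(1-b\ell+3bq)^2}.$$

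For $\ell<1$ the last expression is at least its value at $q=0$, because

$$\Big(1+\frac{3bq}{1-b\ell}\Big)^2\le\Big(1+\frac q4\Big)^2\le1+\frac q{1-\ell}.$$

Hence, for $\ell<1$,

$$k\le k(\ell):=\frac{(1-b\ell)^2}{(1-b^2)(1-\ell)}-1=\ell+\frac{(\ell-b)^2}{(1-b^2)(1-\ell)}.\tag{13}$$

*Case 1: $\ell\le b$.* For $x\in[0,1]$ let $I(x)=(\Lambda(b)-\Lambda(bx))/(b\Lambda'(b))$. By (11), for $x>0$,

$$I(x)\ge\int_x^1\frac{1+a-a/y}{\sqrt y}\,dy=1-x+(1-\sqrt x)^2\Big(1-\frac{2a}{\sqrt x}\Big).$$

The concave function $y-0.186-0.2y(1+y)^2$ is positive at $y=0.3$ and at $y=1$. Taking $y=\sqrt x$ shows that $I(x)\ge1-x+0.2(1-x)^2$ for $x\ge0.09$. For smaller $x$ we have $I(x)\ge I(0.09)>1$.

Now take $x=k(\ell)/b$ and $u=1-\ell/b\in[0,1]$. By (13), $1-x\ge u-0.08u^2\ge0.92u$. Both estimates then give $I(x)\ge u$, which implies (12).

*Case 2: $b\le\ell\le1/2$.* With $k=k(\ell)$, (12) is an equality at $\ell=b$, so we compare derivatives. We have $k(\ell)\ge\ell$, $e^{a(1-b/k)}\le(k/b)^a$ and

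$$\frac{k'(\ell)}{1+k(\ell)}=\frac1{1-\ell}-\frac{2b}{1-b\ell}>0.$$

So (11) gives

$$\frac1{\Lambda'(b)}\,\frac{d\Lambda(k(\ell))}{d\ell}\le\Big(\frac b\ell\Big)^{0.4}\Big[\frac{1+b}{1-\ell}-\frac{2b}{1-b}\Big].$$

The bracket is convex in $\ell$, equals 1 at $\ell=b$, and is at most 2 at $\ell=1/2$. The function $(\ell/b)^{0.4}$ is concave, equals 1 at $\ell=b$, and exceeds 2 at $\ell=1/2$. The right side is therefore at most 1, and (12) follows.

*Case 3: $\ell\ge1/2$.* If $\ell<1$, then (13) gives $1+k\le1/(1-\ell)$, so $\arctan\sqrt k\le\arcsin\sqrt\ell\le\pi\ell/2$. If $\ell\ge1$, the bound $\arctan\sqrt k\le\pi\ell/2$ is trivial. By (11),

$$\Lambda(k)\le\Lambda(0)+\frac3\pi\arctan\sqrt k\le\Lambda(0)+\Lambda'(b)\,\ell.$$

Since $I(0)>1$, we have $\Lambda(0)\le\Lambda(b)-b\Lambda'(b)$, and (12) follows. □

## 5. Conclusions and perspectives

Given the Unique Games Theorem, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the ratios that randomized polynomial-time algorithms achieve for MOMIP lies in $[0.78,0.789]$. This holds for weighted and for unweighted graphs. MOMIP is thus strictly harder to approximate than the maximum cut.

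Under the same assumptions, Propositions 2 and 4 show that $s(c)$ is the exact limit for instances with $\mathrm{OPT}\ge cW$ and $0.93\le c<1$. By (3), as $c\to1$,

$$1-s(c)\sim\frac3\pi e^{-z^2/2}\sqrt{1-c}\approx0.870\sqrt{1-c}.$$

We have not determined the exact worst-case ratio, nor the best guarantee for $c<0.93$. The hardness results also concern general graphs. The weights used in data analysis, such as distances and squared correlations, have more structure and may allow better ratios.
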